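# A Sharp Size Threshold for Private Candidate Sets in Sparse Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Private clustering algorithms often publish a candidate set first and then choose $k$ centers from it. We ask how much a large candidate set can reduce the additive error of $k$-means. For Boolean $s$-sparse points in $d$ dimensions and a fixed ratio $\alpha>1$, there is a sharp threshold at size $(d/s)^{\kappa s}$, where $\kappa=\alpha^2/(4(\alpha-1))$ for $\alpha\le2$ and $\kappa=1$ otherwise. Above it, a fixed set has additive error zero. Below it, every $(\epsilon,\delta)$-private algorithm has additive error
$$\Omega\Big(\frac{ks}{\epsilon}\min\Big\{s\log\frac ds,\ \sqrt{s\log\tfrac1\delta}+\log\tfrac1\delta\Big\}\Big).$$
We assume that $s$, $d/s$ and the number of points $n$ are large, that $k\le(d/s)^{cs}$ for a small constant $c$, and that $\epsilon\le1$ and $\delta\le\epsilon^4/s^2$. With unrestricted running time, $k$ centers already attain this error if $\delta=0$, or if $\delta\le\epsilon/(10n)$ and $s\ge\log^3(1/\delta)$. In the second case the optimal error does not depend on $d$.

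## 1. Introduction

Given sensitive points $x_1,\dots,x_n\in\mathbb R^d$, the private $k$-means problem asks for centers $z_1,\dots,z_k$ whose loss
$$\mathcal L(z_1,\dots,z_k)=\sum_{i}\min_j\|x_i-z_j\|^2\tag{1}$$
is at most $\alpha\cdot\mathsf{OPT}+\beta$, where $\mathsf{OPT}$ is the least possible loss.

Balcan et al. (2017) brought two ideas to the high-dimensional version of this problem. One is the *private candidate set*: a published list, possibly much longer than $k$, that only has to contain $k$ good centers. The other is *sparsity*: if each point has at most $s$ nonzero entries, the centers can be made sparse too, and $\beta$ grows only polylogarithmically with $d$.

We study how far these ideas can go. A long list may contain many wrong guesses, so one might expect the additive error to fall gradually as the list grows. Lower bounds for $k$ centers do not exclude this. Selecting centers from $L$ candidates by the exponential mechanism adds error proportional to $\log L$. For lists of size $d^{\Theta(s)}$ and large $d$, that exceeds the entire error of clustering under approximate privacy.

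We show that the decrease is abrupt. Put
$$\kappa=\kappa(\alpha)=\begin{cases}\dfrac{\alpha^2}{4(\alpha-1)},&1<\alpha\le2,\\[2mm]1,&\alpha\ge2,\end{cases}\qquad \ell=\log\frac1\delta,\qquad \Psi=\min\Big\{s\log\frac ds,\ \sqrt{s\ell}+\ell\Big\},$$
with $\ell=\infty$ when $\delta=0$. Fix $\alpha>1$ and a margin $\gamma\in(0,1)$. Our threshold holds in the range
$$s\ge s_0,\quad d\ge s_0s,\quad k\le(d/s)^{cs},\quad 0<\epsilon\le1,\quad 0\le\delta\le\epsilon^4/s^2,\quad n\ge k\Psi/\epsilon,\tag{2}$$
where $s_0$ and $c>0$ depend only on $\alpha$ and $\gamma$.

*Table 1. Additive error for entries in $[-1,1]$. Our rows concern Boolean data, fixed $\alpha>1$ and the range (2). The upper bound marked † also needs $\delta\le\epsilon/(10n)$ and $s\ge\ell^3$.*

| Reference | Output size | Privacy | Additive error |
|---|---|---|---|
| Balcan et al. (2017), $\alpha=O(\log^3n)$ | $k$ | pure | $\mathrm{poly}(k,s,\log d,\log n)/\epsilon$ |
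| Peter et al. (2024), $s=d$, $\alpha=O(1)$ | $k$ | approximate, $\epsilon=1$ | $\tilde\Omega(ks^{3/2})$ |
| Ghazi et al. (2024), $k=1$, $\alpha=1$ | $1$ | approximate | $\Omega(s^{3/2}\sqrt\ell/\epsilon)$ and $O(s^{3/2}\sqrt{\ell\log(d/s)}/\epsilon)$ |
| This paper | $k$ to $(d/s)^{(\kappa-\gamma)s}$ | pure | $\Theta(ks^2\log(d/s)/\epsilon)$ |
| This paper | $k$ to $(d/s)^{(\kappa-\gamma)s}$ | approximate | $\Theta(ks^{3/2}\sqrt\ell/\epsilon)$ † |
| This paper | $(d/s)^{(\kappa+\gamma)s}$ | ignores the data | $0$ |

### 1.1. Our Contributions

- In the range (2), private candidate sets of size at most $(d/s)^{(\kappa-\gamma)s}$ have additive error $\Omega(ks\Psi/\epsilon)$ (Theorem 2). A fixed set of size at most $(d/s)^{(\kappa+\gamma)s}$ has additive error zero on Boolean data (Theorem 3).
- We prove a fingerprinting inequality for a family of random sparse inputs that applies to any output and any Lipschitz measure of its quality (Theorem 1).
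- For $s$-sparse data in $[-1,1]^d$, fixed $\alpha>1$, $\epsilon\le1$ and $0<\delta\le\epsilon/(10n)$, we find $k$ centers with additive error $O(ks(\sqrt{s\ell}+\ell^2)/\epsilon)$ in every dimension (Theorem 6). One step uses exhaustive search.
- The lower bound extends to dense data with $e^{\Omega(d)}$ candidates, and to $k$-median with exponent $1$ in place of $\kappa$ (Corollaries 2 and 3).

### 1.2. Our Techniques

**Decoupling the output from the data:** A fingerprinting proof usually correlates an estimate with each input row. A list supplies no single estimate, and its best element depends on the data. We instead take a random input on which resampling one row contracts Hamming distance. Solving the Poisson equation of this Markov chain splits any Lipschitz function into centered Lipschitz terms, one per row. Privacy then bounds each term.

**Locating the threshold:** A list of size $(d/s)^t$ can guess about $t$ coordinates of a random support. By decoupling, private access to a small cluster adds few more. If the cluster is spread evenly over $s/q$ coordinates, knowing $t$ of them gives loss $s-q^2t$ per point, against the optimal $s(1-q)$. Optimizing over $q$ gives $\kappa$, and a truncation inequality shows that no cluster is worse.

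## 2. Related Work

Candidate sets go back to Inaba et al. (1994) and Matoušek (2000). After the private construction of Balcan et al. (2017), Stemmer & Kaplan (2018) obtained a constant ratio, and Ghazi et al. (2020) came arbitrarily close to the non-private ratio. Dupré la Tour et al. (2024) unify much of the later work. For data in the unit ball and constant ratio, the additive error under approximate privacy is $k\sqrt d$ up to logarithmic factors and the dependence on $\epsilon$ (Chaturvedi et al., 2021; Peter et al., 2024). These lower bounds concern $k$ output centers.

The closest work on sparse data is that of Ghazi et al. (2024), who study mean estimation for sparse vectors of bounded Euclidean norm. Their bounds under approximate privacy differ by $\sqrt{\log(d/s)}$ in squared error. For bounded entries and $s\ge\ell^3$, Theorem 5 removes this factor from the upper bound.

Several of our tools are borrowed. Fingerprinting lower bounds for privacy are due to Bun et al. (2014). Repeating rows to gain a factor $\sqrt\ell$, and using Beta priors, come from Steinke & Ullman (2016; 2017). Our prior is the finite Indian buffet model (Griffiths & Ghahramani, 2011). We analyze it by path coupling (Bubley & Dyer, 1997) and Stein's method for Glauber dynamics (Bresler & Nagaraj, 2019; Reinert & Ross, 2019). For very small $\delta$ we use a standard packing argument (Hardt & Talwar, 2010). Releasing a coordinate with a probability tailored to its count follows work on partition selection (Desfontaines et al., 2022; Harrison & Manurangsi, 2026).

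## 3. Preliminaries

**Notation:** Logarithms are natural, and $v[j]$ is the $j$th entry of $v$. The vector $v_H$ keeps the coordinates in $H$ and sets the others to zero. We identify a Boolean vector $b$ with its support, so $|b|$ is its number of ones. A function of Boolean vectors or matrices is *1-Lipschitz* if flipping one entry changes it by at most 1. Hidden constants may depend on $\alpha$ and $\gamma$. For a binomial variable $Y$ and $t>0$ we use the Chernoff bound $\Pr[Y\ge t]\le(e\,\mathbb EY/t)^t$.

**Problem Setup:** A dataset has at most $n$ points, where $n\ge2$ is public. Two datasets are neighbors if one is obtained from the other by adding a point.

**Definition 1.** An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal M(X)\in O]\le e^\epsilon\Pr[\mathcal M(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$.

**Definition 2** (Balcan et al., 2017)**.** A set $C\subseteq\mathbb R^d$ is an *$(\alpha,\beta)$-approximate candidate set* for a dataset if some $z_1,\dots,z_k\in C$ have loss at most $\alpha\cdot\mathsf{OPT}+\beta$.

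**Problem 1.** Consider $(\epsilon,\delta)$-private algorithms that output at most $L$ points. Determine $\beta^*(L)$, the infimum of those $\beta$ for which such an algorithm outputs an $(\alpha,\beta)$-approximate candidate set with probability at least $1/2$ on every Boolean $s$-sparse dataset.

We use composition and two other standard facts (Dwork & Roth, 2014). By *group privacy*, datasets that are $g$ neighbor steps apart satisfy Definition 1 with parameters $(g\epsilon,\ \delta e^{g\epsilon}/\epsilon)$. Given $R$ options and a loss of sensitivity $\Delta$, the *exponential mechanism* is $(\epsilon,0)$-private and has excess loss $O(\Delta\log(2R)/\epsilon)$ with probability $0.99$.

## 4. Private Candidate Sets Below the Threshold

We first prove the decoupling inequality and then apply it to a random clustering instance.

### 4.1. A Decoupling Inequality

Let $0<\theta\le1$, $0<\pi<1$ and $S=\pi d\ge1$. Define a distribution $\mathcal D(m,\pi,\theta)$ on Boolean matrices $B$ with rows $b_1,\dots,b_m\in\{0,1\}^d$ as follows. Independently for each column, draw a bias from $\mathrm{Beta}(\theta\pi,\theta(1-\pi))$ and fill the column with independent bits of that bias.

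A single row has independent Bernoulli$(\pi)$ entries. Given the other rows $B_{-i}$, the entries of $b_i$ are independent, with
$$\Pr\big[b_i[j]=1\mid B_{-i}\big]=\frac{\theta\pi+\sum_{i'\ne i}b_{i'}[j]}{\theta+m-1}.\tag{3}$$
Two distinct rows satisfy
$$\mathbb E|b_i\setminus b_{i'}|=d\pi(1-\pi)\frac{\theta}{1+\theta}\le\theta S.\tag{4}$$

**Theorem 1.** *Let $\mathcal M$ be $(\epsilon_0,\delta_0)$-private with respect to replacing one row. Let $F(\cdot,w)$ be 1-Lipschitz for every output $w$, with $F$ bounded. If $B,B'\sim\mathcal D(m,\pi,\theta)$ are independent and $0<u\le S$, then*
$$\mathbb EF(B,\mathcal M(B))-\mathbb EF(B',\mathcal M(B))\le\frac{m^2}{\theta}\Big(2\sqrt{Su}+3S\sqrt{e^{\epsilon_0-u}+\delta_0}\Big).$$

*Proof.* Let $P$ be the Markov operator that picks a row uniformly and resamples it by (3). It preserves $\mathcal D(m,\pi,\theta)$.

Take two matrices that differ in one entry. Update the same row in both, coupling each bit optimally. If that row contains the difference, the matrices become equal. Otherwise a second difference appears with probability $1/(\theta+m-1)$. The expected distance is therefore
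$$\frac{m-1}{m}\Big(1+\frac1{\theta+m-1}\Big)=1-\frac{\theta}{m(\theta+m-1)}\le1-\frac\theta{m^2}.$$
So $P$ multiplies Lipschitz constants by at most $1-\theta/m^2$.

For fixed $w$, let $F_w=F(\cdot,w)-\mathbb EF(B',w)$. The series $G_w=\sum_{t\ge0}P^tF_w$ converges, is $(m^2/\theta)$-Lipschitz, and satisfies $G_w-PG_w=F_w$. Hence
$$F_w(B)=\frac{m^2}{\theta}\cdot\frac1m\sum_{i=1}^mT_i(B,w),\qquad T_i(B,w)=\frac\theta{m^2}\Big(G_w(B)-\mathbb E[G_w(B)\mid B_{-i}]\Big),\tag{5}$$
where $w$ is held fixed in the conditional expectation.

Fix $i$ and condition on $B_{-i}$. Let $p_j$ be the probabilities (3), and let $V=\sum_jp_j$. For each $w$, the function $T_i$ is 1-Lipschitz in $b_i$ and has mean zero. Exposing the bits in order gives martingale differences $c_j(b_i[j]-p_j)$, where $|c_j|\le1$ and $c_j$ depends only on earlier bits. Put $\lambda=\sqrt{u/S}\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E[e^{\lambda T_i(B,w)}\mid B_{-i}]\le e^{\lambda^2V}$. Thus $T_i(B,w)$ exceeds $\tau=\lambda V+u/\lambda$ with conditional probability at most $e^{-u}$.

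If row $i$ is replaced by zero, the output of $\mathcal M$ is conditionally independent of $b_i$, so the same tail bound applies to that output. By privacy, $T=T_i(B,\mathcal M(B))$ satisfies
$$\Pr[T>\tau]\le e^{\epsilon_0-u}+\delta_0.$$

The Lipschitz property and the zero mean give $|T|\le|b_i|+V$. Since $V=\mathbb E[\,|b_i|\mid B_{-i}]$, we have $\mathbb EV=S$ and $\mathbb ET^2\le4(S^2+S)\le9S^2$. By Cauchy–Schwarz,
$$\mathbb ET\le\mathbb E\tau+3S\sqrt{\Pr[T>\tau]}\le2\sqrt{Su}+3S\sqrt{e^{\epsilon_0-u}+\delta_0}.$$
Substituting into (5) finishes the proof. □

### 4.2. Construction of Hard Datasets

Assume (2), and fix an $(\epsilon,\delta)$-private algorithm whose output $C$ has size at most $(d/s)^{(\kappa-\gamma)s}$. Set
$$q=\min\Big\{1,\frac{2(\alpha-1)}\alpha\Big\},\quad\zeta=\frac{q^2\gamma}{320\alpha},\quad S=\frac{(1-\zeta)s}{q},\quad\pi=\frac Sd,\quad t=\Big(\kappa-\frac\gamma2\Big)s.$$
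The definitions of $q$ and $\kappa$ give
$$q^2\kappa\le1,\qquad1-q^2\kappa=\alpha(1-q).\tag{6}$$
Throughout this section $c\le\zeta/2$, and $s_0$ is large enough in terms of $\alpha$ and $\gamma$.

The dataset consists of $k$ independent clusters. For each cluster, draw $m$ *templates*, the rows of a matrix from $\mathcal D(m,\pi,\zeta)$. Each template $b$ independently generates $g$ vectors $y$, each obtained by keeping every element of $b$ independently with probability $q$. The data point is $x=y$ if $|y|\le s$, and $x=0$ otherwise. A cluster thus has $N=mg$ points.

With $c_1=q\zeta^3/14$, we choose $m$ and $g$ as follows.

- **Case 1:** $\ell\le c_1^2s$. Take $m=\lfloor c_1\sqrt{s/\ell}\rfloor$ and $g=\lfloor\ell/(8\epsilon)\rfloor$.
- **Case 2:** $\ell>c_1^2s$. Take $m=1$ and $g=\lfloor\frac\gamma{8\epsilon}\min\{\ell,s\log(d/s)\}\rfloor$.

These integers are positive, because $\ell\ge2\log s$ and $s$ is large. In Case 1 we have $\sqrt{s\ell}\le\Psi\le2\sqrt{s\ell}$. In Case 2, $\Psi$ lies between $\min\{\ell,s\log(d/s)\}$ and $1+1/c_1$ times that quantity. In both cases,
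$$\Omega(\Psi/\epsilon)\le N\le\Psi/\epsilon.\tag{7}$$
In particular, the dataset has at most $n$ points, and $N=\Omega(\sqrt s)$.

For a candidate $z$ with $\|z\|^2\le4s$, let $H(z)=\{j:|z[j]|>\zeta\}$. For other candidates let $H(z)=\varnothing$. Then $|H(z)|\le4s/\zeta^2$. Define
$$\mathrm{cov}(b,C)=\max_{z\in C}|b\cap H(z)|.$$

**Lemma 1.** *The expected fraction of templates $b$ with $\mathrm{cov}(b,C)>t+\zeta s$ is at most $\zeta$.*

*Proof.* First let $b'$ have independent Bernoulli$(\pi)$ entries and be independent of $C$. Since $t\ge s/2$, the Chernoff and union bounds give
$$\Pr[\mathrm{cov}(b',C)\ge t]\le\Big(\frac ds\Big)^{(\kappa-\gamma)s}\Big(\frac{8e}{q\zeta^2}\cdot\frac sd\Big)^{t}\le\Big(\frac ds\Big)^{-\gamma s/4}.\tag{8}$$
Fix one cluster. Note that (2) gives $\delta/\epsilon\le\delta^{3/4}$.

In Case 1, view $C$ as a randomized function of this cluster's template matrix. Replacing one template changes the dataset by at most $2g$ neighbor steps. So this function is $(\ell/4,\delta^{1/2})$-private. Apply Theorem 1 with $u=\ell\le S$ and
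$$F(B,C)=\sum_{i=1}^m\min\big\{(\mathrm{cov}(b_i,C)-t)_+,\ \zeta s\big\}.$$
Since $\delta^{1/4}\le s^{-1/2}$, the expression in parentheses in Theorem 1 is at most $2\sqrt{S\ell}+5S\delta^{1/4}\le7\sqrt{s\ell}/q$. By (8), the expected fraction in question is at most
$$\frac{\mathbb EF(B,C)}{m\zeta s}\le\Big(\frac ds\Big)^{-\gamma s/4}+\frac{7m\sqrt{s\ell}}{q\zeta^2s}\le\Big(\frac ds\Big)^{-\gamma s/4}+\frac\zeta2\le\zeta.$$

In Case 2, deleting the cluster's $g$ points makes the output independent of its template. By group privacy and (8), the probability in question is at most
$$e^{g\epsilon}\big((d/s)^{-\gamma s/4}+\delta^{3/4}\big)\le(d/s)^{-\gamma s/8}+\delta^{5/8}\le\zeta.\qquad□$$

### 4.3. From Supports to Clustering Loss

For cluster $a$, let $D_a$ be the $N\times d$ matrix with one row $y-qb$ for each generated vector $y$ and its template $b$. Call a point of cluster $a$ *good* if all of the following hold:

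1. $(1-2\zeta)s\le|y|\le s$, so that $x=y$;
2. $\mathrm{cov}(b,C)\le t+\zeta s$;
3. $|y\cap b'|\le\zeta s$ for every template $b'$ of every other cluster;
4. $\|D_a\|_{\mathrm{op}}^2\le\zeta^2Ns$.

Let $\phi$ be the fraction of points that are not good.

**Lemma 2.** *With probability at least $0.8$, both $\phi\le40\zeta$ and $\mathsf{OPT}\le kNs(1-q+30\zeta)$.*

*Proof.* The weight $|y|$ is binomial with mean $qS=(1-\zeta)s$. So condition 1 fails with probability at most $1/(\zeta^2s)\le\zeta$. Lemma 1 handles condition 2.

Given $y$ with $|y|\le s$, condition 3 fails with probability at most $km(e\pi/\zeta)^{\zeta s}$. This is at most $\zeta$, because $k\le(d/s)^{\zeta s/2}$, $m\le s$ and $\pi\le s/(qd)$.

Given the templates, the entries of $D_a$ are independent, centered and bounded by 1, and each row is supported on its template. Therefore
$$\mathbb E\|D_a\|_{\mathrm{op}}^4\le\mathbb E\|D_aD_a^\top\|_F^2\le N\,\mathbb E|b|^2+N^2\,\mathbb E|b|\le2NS^2+N^2S.$$
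As $N$ and $s$ are large, Markov's inequality shows that condition 4 fails with probability at most $\zeta$. Altogether $\mathbb E\phi\le4\zeta$.

To bound $\mathsf{OPT}$, give each cluster the center $qb_1$, where $b_1$ is its first template. A point $x$ with template $b$ pays
$$\|x-qb_1\|^2=(1-2q)|x|+q^2|b_1|+2q|x\setminus b_1|\le(1-q)s+R,$$
where
$$R=\big||x|-qS\big|+q^2\big||b_1|-S\big|+2q|b\setminus b_1|.$$
The three terms of $R$ have expectations at most $\sqrt s+\zeta^{-2}$, $\sqrt s$ and, by (4), $2\zeta s$. Thus $\mathbb ER\le3\zeta s$. Apply Markov's inequality to $\phi$ and to the average of $R$ over all points. □

**Lemma 3.** *Any $k$ centers from $C$ have loss at least $kN\big(s-q^2t-(9\zeta+\phi)s\big)$.*

*Proof.* Assign each good point to a nearest center. Suppose the center $z$ receives a nonempty set $A$. Define its *gain* as
$$\sum_{x\in A}\big(\|x\|^2-\|x-z\|^2\big)=\sum_{x\in A}\big(2\langle x,z\rangle-\|z\|^2\big).$$
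If $\|z\|^2>4s$, the gain is negative. Otherwise put $H=H(z)$ and $\sigma=\sum_{x\in A}x_H$. The coordinates outside $H$ contribute at most $2\zeta s|A|$. Those in $H$ contribute $2\langle\sigma,z_H\rangle-|A|\|z_H\|^2\le\|\sigma\|^2/|A|$.

Let $A_a$ and $\sigma_a$ be the parts of $A$ and $\sigma$ that come from cluster $a$. Condition 3 gives
$$\|\sigma\|^2\le\zeta s|A|^2+\sum_a\|\sigma_a\|^2.$$
Write each point as $qb+(y-qb)$. Conditions 2 and 4 give
$$\|\sigma_a\|\le q|A_a|\sqrt{t+\zeta s}+\zeta\sqrt{Ns|A_a|}\le\sqrt{N|A_a|}\,\big(q\sqrt{t+\zeta s}+\zeta\sqrt s\big).$$
Since $q^2(t+\zeta s)\le q^2\kappa s\le s$, it follows that $\|\sigma_a\|^2\le N|A_a|(q^2t+4\zeta s)$.

The gain of $z$ is therefore at most $3\zeta s|A|+N(q^2t+4\zeta s)$. The $k$ gains sum to at most $kN(q^2t+7\zeta s)$. By condition 1, the squared norms of the good points sum to at least $kN(1-\phi)(1-2\zeta)s$. Subtracting proves the lemma. □

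**Theorem 2.** *Fix $\alpha>1$ and $\gamma\in(0,1)$. There are $s_0,c>0$ such that, in the range (2), every $L\le(d/s)^{(\kappa-\gamma)s}$ has $\beta^*(L)=\Omega(ks\Psi/\epsilon)$.*

*Proof.* On the event of Lemma 2, Lemma 3 and (6) show that any $k$ centers from $C$ satisfy
$$\mathcal L-\alpha\,\mathsf{OPT}\ge kNs\Big(\frac{q^2\gamma}2-49\zeta-30\alpha\zeta\Big)\ge\frac{q^2\gamma}4\,kNs.$$
By averaging, this holds with probability at least $0.8$ on some fixed dataset. Now apply (7). □

**Remark.** For $\delta=0$ and $\alpha=2$, each cluster consists of identical points. Then $\mathsf{OPT}=0$, and the bound applies whatever ratio the algorithm has. With $s=k^2$, $d=s^2$, $\epsilon=1$ and $n=\lceil k\Psi\rceil$, it is $\Omega(k^5\log k)$. The additive term printed in Corollary 2 of Balcan et al. (2017) is $O(k^4\log^3k)$ here, at constant failure probability. Its $s^2\log d$ term therefore needs a factor $k$, since each cluster incurs its own recovery error. The polynomial bound in their abstract is unaffected.

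## 5. Matching Constructions

We now show that both the size and the error in Theorem 2 are optimal.

### 5.1. A Data-Independent Candidate Set

Balcan et al. (2017) charge the error of truncating a mean to the variance of the points. To reach ratio $\alpha$, their private procedure keeps $\lceil2\alpha s/(\alpha-1)\rceil$ coordinates. The next lemma gives the exact constant for truncation itself. It is a variance form of Stechkin's inequality (Foucart & Rauhut, 2013).

**Lemma 4.** *Let $1<\alpha\le2$. Let $x$ be uniform on a finite multiset of $s$-sparse vectors, with mean $\mu$ and $V=\mathbb E\|x-\mu\|^2$. If $H$ indexes the $r\ge\kappa(\alpha)s$ largest entries of $\mu$ in absolute value, then $\|\mu-\mu_H\|^2\le(\alpha-1)V$.*

*Proof.* Let $\tau=\min_{j\in H}|\mu[j]|$ and $a_j=\min\{|\mu[j]|,\tau\}$. Let $f_j=\Pr[x[j]\ne0]$, and let $V_j$ be the variance of $x[j]$.

If $f_j>0$, Cauchy–Schwarz gives $V_j\ge\mu[j]^2(1/f_j-1)\ge a_j^2(1/f_j-1)$. Since $2\sqrt{(\alpha-1)\kappa}=\alpha$, the AM–GM inequality yields
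$$(\alpha-1)V_j+\kappa\tau^2f_j\ge\alpha\tau a_j-(\alpha-1)a_j^2\ge a_j^2.$$
This also holds when $f_j=0$. Summing over $j$ and using $\sum_jf_j\le s$, we get
$$(\alpha-1)V+\kappa s\tau^2\ge r\tau^2+\|\mu-\mu_H\|^2.\qquad□$$

**Theorem 3.** *Fix $\alpha>1$ and $\gamma\in(0,1)$, and let $s$ and $d/s$ be large enough. There is a set $C_0$ of size at most $(d/s)^{(\kappa+\gamma)s}$ that is an $(\alpha,0)$-approximate candidate set for every Boolean $s$-sparse dataset and every $k$. Moreover, $\beta^*(k)=O(ks^2\log(d/s)/\epsilon)$, even for $\delta=0$.*

*Proof.* By continuity, there is an integer $K$ such that $\alpha'=\min\{\alpha,2\}-1/K$ satisfies $\alpha'>1$ and $\kappa(\alpha')\le\kappa+\gamma/3$. Put $r=\lceil\kappa(\alpha')s\rceil$, so that $s\le r\le(\kappa+\gamma/2)s$. Let $C_0$ consist of all $r$-sparse vectors with entries in $\{0,1/K,\dots,1\}$. Then
$$|C_0|\le(eKd/r)^r\le(d/s)^{(\kappa+\gamma)s}.$$

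Take a cluster of an optimal solution. It has mean $\mu\in[0,1]^d$ and variance $V=\sum_j\mu[j](1-\mu[j])$. Keep the $r$ largest entries of $\mu$ and round each to the nearest multiple of $1/K$, obtaining $z\in C_0$.

The rounding error in coordinate $j$ is at most $\min\{\mu[j],1-\mu[j],1/(2K)\}$. Its square is therefore at most $\mu[j](1-\mu[j])/K$. By Lemma 4, the average loss of the cluster at $z$ is
$$V+\|z-\mu\|^2\le\alpha'V+V/K\le\alpha V.$$
Summing over the clusters proves the first claim.

For the second, run the exponential mechanism on $C_0^k$. The loss has sensitivity at most $2s+2r=O(s)$. □

### 5.2. Dimension-Free Recovery of Centers

In this subsection, points are arbitrary $s$-sparse vectors in $[-1,1]^d$. Adding Gaussian noise and then thresholding would lose a logarithmic factor, because the threshold must sit several standard deviations above zero. Algorithm 1 selects coordinates first. The odds of selection grow exponentially with the count while they are tiny, and quadratically afterwards.

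> **Algorithm 1** `sparse_center`$(A,\epsilon,\delta)$
>
> **input** A multiset $A$ of points, and parameters $0<\epsilon\le1$, $0<\delta\le\epsilon/10$.
>
> 1. Set $\nu=\frac\epsilon{20\ell}$, $\omega=\frac\epsilon{10\sqrt{s\ell}}$, $w_0=\frac{2\ell}\nu$ and $h(w)=\frac\omega\nu\log\big(1+e^{\nu(w-w_0)}\big)$.
> 2. Let $w_j$ count the points of $A$ with $x[j]\ne0$. Independently put each $j$ with $w_j\ge1$ into $U$ with probability $h(w_j)^2/(1+h(w_j)^2)$.
> 3. Set $\tilde\sigma[j]=\sum_{x\in A}x[j]+\mathcal N(0,\omega^{-2})$ for $j\in U$, and $\tilde\sigma[j]=0$ otherwise. Set $\tilde r=|A|+\mathcal N(0,\omega^{-2})$.
>
> **output** The projection $z$ of $\tilde\sigma/\max\{\tilde r,1\}$ onto the ball of radius $\sqrt s$ about the origin.

We use the following elementary properties of $h$:
$$0<h'\le\min\{\nu h,\omega\},\qquad h(w)\ge\omega(w-w_0),\qquad h(0)\le\omega\delta^2/\nu\le\omega.\tag{9}$$

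**Theorem 4.** *Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof.* Compare the runs on $A$ and on $A\cup\{x\}$. Modify the first run so that coordinates in the support of $x$ take part in step 2 even when their count is zero. This changes its distribution by at most $sh(0)^2\le4\ell\delta^4\le\delta^2$ in total variation. Let $P$ and $Q$ be the two resulting laws of $(U,\tilde\sigma,\tilde r)$, in either order, and put $\lambda=3\ell/\epsilon\ge1$.

Consider a coordinate whose two counts are $w$ and $w+1$. Let its selection bit have log-odds $v$ under $P$ and $v-\Delta$ under $Q$. By (9), $|\Delta|\le2\min\{\nu,\omega/h(w)\}$. With $\psi(v)=\log(1+e^v)$, the laws $P_j,Q_j$ of this bit satisfy
$$\log\mathbb E_{P_j}(P_j/Q_j)^\lambda=\psi(v+\lambda\Delta)-\psi(v)+\lambda\big(\psi(v-\Delta)-\psi(v)\big).$$
All arguments of $\psi$ here are at most $2\log h(w)+4\lambda\nu$, and $4\lambda\nu<\log2$. Since $\psi''(v)\le e^v$, we have $\psi''\le2h(w)^2$ on this range. The first-order Taylor terms cancel, so the expression is at most
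$$\tfrac12(\lambda^2+\lambda)\Delta^2\cdot2h(w)^2\le8\lambda^2\omega^2.$$

At most $s$ coordinates have different counts. Given $U$, step 3 adds Gaussian noise to a vector that changes by squared norm at most $s+1$. This contributes at most $\frac12(\lambda^2+\lambda)(s+1)\omega^2\le2\lambda^2s\omega^2$. Therefore
$$\log\mathbb E_P(dP/dQ)^\lambda\le10\lambda^2s\omega^2\le\ell.$$
By Markov's inequality, $P[dP/dQ>e^\epsilon]\le e^{\ell-\lambda\epsilon}=\delta^2$. Undoing the modification gives privacy with additive term $(1+e^\epsilon)\delta^2\le\delta$. □

**Theorem 5.** *Let $A$ be nonempty with mean $\mu$, and let $\Gamma=w_0+1/\omega=(40\ell^2+10\sqrt{s\ell})/\epsilon$. The output of Algorithm 1 satisfies $|A|\cdot\mathbb E\|z-\mu\|^2\le28s\Gamma$.*

*Proof.* Put $r=|A|$ and $\sigma=r\mu$. A coordinate with count zero has no error. One with count $w\ge1$ contributes at most
$$\frac{w^2}{1+h(w)^2}+\frac{h(w)^2}{1+h(w)^2}\cdot\frac1{\omega^2}$$
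to $\mathbb E\|\tilde\sigma-\sigma\|^2$.

If $w\le2w_0$, the first term is at most $2w_0w$. Otherwise $1+h(w)^2\ge2h(w)\ge\omega w$, so it is at most $w/\omega$. By (9), $h(w)\le2\omega w$, so the second term is at most $h(w)/(2\omega^2)\le w/\omega$. The counts sum to at most $sr$, and hence $\mathbb E\|\tilde\sigma-\sigma\|^2\le2\Gamma sr$.

We always have $\|z-\mu\|^2\le4s$, which settles the case $r\le\Gamma$. Suppose $r>\Gamma$. The event $\tilde r<r/2$ has probability at most $4\Gamma^2/r^2$, so it contributes at most $16s\Gamma$ to $r\,\mathbb E\|z-\mu\|^2$. Outside this event, $\|z-\mu\|\le2\|\tilde\sigma-\tilde r\mu\|/r$. Moreover,
$$\mathbb E\|\tilde\sigma-\tilde r\mu\|^2=\mathbb E\|\tilde\sigma-\sigma\|^2+\|\mu\|^2/\omega^2\le3\Gamma sr.$$
This contributes at most $12s\Gamma$. □

To obtain $k$ centers, we insert Algorithm 1 into the project-and-recover scheme of Balcan et al. (2017).

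> **Algorithm 2** Private Sparse Clustering
>
> **input** Points $x_i$, and parameters $k,\alpha,\epsilon,\delta$.
>
> 1. Put $\xi=\frac{\alpha-1}{\alpha+1}$ and $p=\Theta(\xi^{-2}\log n)$. Draw a $p\times d$ matrix $G$ with independent $\mathcal N(0,1/p)$ entries. Let $y_i$ be the projection of $Gx_i$ onto the ball of radius $2\sqrt s$.
> 2. Fix a $\sqrt{s/n}$-net of that ball with at most $(1+4\sqrt n)^p$ points. Choose $k$ net points by the exponential mechanism with parameter $\epsilon/2$, using their loss on the $y_i$.
> 3. Partition the $x_i$ into $A_1,\dots,A_k$ according to the chosen point nearest to $y_i$, breaking ties by index.
>
> **output** $z_j=$ `sparse_center`$(A_j,\epsilon/2,\delta)$ for $j=1,\dots,k$.

**Theorem 6.** *Fix $\alpha>1$, and let $\epsilon\le1$ and $0<\delta\le\epsilon/(10n)$. On $s$-sparse data in $[-1,1]^d$, Algorithm 2 is $(\epsilon,\delta)$-private. With probability at least $0.9$, its loss is at most*
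$$\alpha\cdot\mathsf{OPT}+O\big(ks(\sqrt{s\ell}+\ell^2)/\epsilon\big).$$

*Proof.* The loss in step 2 has sensitivity at most $16s$. Given $G$ and the chosen net points, adding a data point changes only one part $A_j$. Privacy follows from Theorem 4 and composition.

By the Johnson–Lindenstrauss lemma, with probability $0.99$ the map $G$ preserves all squared distances among the data and the origin within a factor $1\pm\xi$. In that case $y_i=Gx_i$. The loss of a set $A$ at its mean is $\frac1{2|A|}\sum_{x,x'\in A}\|x-x'\|^2$, so it is preserved within the same factor.

Rounding the optimal projected means to the net adds at most $s$ to the loss. With probability $0.99$, the exponential mechanism adds $O(skp\log n/\epsilon)=O(ks\ell^2/\epsilon)$. The parts $A_j$, served by their own means, therefore have total loss at most
$$\frac{1+\xi}{1-\xi}\,\mathsf{OPT}+O(ks\ell^2/\epsilon)=\alpha\cdot\mathsf{OPT}+O(ks\ell^2/\epsilon).$$
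Replacing the mean $\mu_j$ of $A_j$ by $z_j$ adds $|A_j|\|z_j-\mu_j\|^2$. Theorem 5 and Markov's inequality bound the sum of these terms. □

Step 2 is the only step that takes superpolynomial time. Theorems 2, 3 and 6 now give the threshold.

**Corollary 1.** *Fix $\alpha>1$ and $\gamma\in(0,1)$, and assume (2). Suppose that $\delta=0$, or that $\delta\le\epsilon/(10n)$ and $s\ge\ell^3$. Then*
$$\beta^*(L)=\begin{cases}\Theta(ks\Psi/\epsilon),&k\le L\le(d/s)^{(\kappa-\gamma)s},\\0,&L\ge(d/s)^{(\kappa+\gamma)s}.\end{cases}$$

## 6. Extensions

### 6.1. Dense Data

**Corollary 2.** *For every $\alpha\ge1$ there is $c'>0$ with the following property. Let $d$ be large, $k\le e^{c'd}$, $\epsilon\le1$, $\delta\le\epsilon^4/d^2$ and $n\ge kd/\epsilon$. Suppose an $(\epsilon,\delta)$-private algorithm outputs at most $e^{c'd}$ points, which form an $(\alpha,\beta)$-approximate candidate set with probability at least $1/2$ on every dataset in the ball of radius $\Lambda$. Then*
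$$\beta=\Omega\big(\Lambda^2k\min\{d,\sqrt{d\ell}\}/\epsilon\big).$$

*Proof.* Apply Theorem 2 with ratio $\max\{\alpha,2\}$, margin $\gamma=1/2$ and $s=\lfloor d/s_0\rfloor$. Note that $\Psi\le d$, and scale the points by $\Lambda/\sqrt s$. □

### 6.2. $k$-Median Clustering

The $k$-median loss is (1) with unsquared distances.

**Corollary 3.** *Fix $\alpha\ge1$ and $\gamma\in(0,1)$, and assume (2) with suitable $s_0$ and $c$. For $k$-median, $\beta^*(L)=\Omega(k\sqrt s\,\Psi/\epsilon)$ whenever $L\le(d/s)^{(1-\gamma)s}$. If $\alpha\ge2$, then $\beta^*(L)=0$ whenever $L\ge(ed/s)^s$.*

*Proof.* Use the construction of Section 4 for the ratio $100\alpha^2$. Then $q=\kappa=1$ and $\zeta=\gamma/(32000\alpha^2)$. The first paragraph of the proof of Lemma 3, applied to a single good point $x=b$, shows that its gain from any $z\in C$ is at most $t+3\zeta s$. Hence
$$\|x-z\|^2\ge(\gamma/2-5\zeta)s\ge\gamma s/4.$$
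On the event of Lemma 2, any centers from $C$ thus have $k$-median loss at least $kN\sqrt{\gamma s}/4$. By Cauchy–Schwarz, the optimal $k$-median loss is at most $kN\sqrt{30\zeta s}\le kN\sqrt{\gamma s}/(32\alpha)$. Now apply (7).

For the second claim, take all Boolean $s$-sparse vectors as candidates. Moving each optimal center to its nearest data point at most doubles the loss. □

## 7. Conclusions

For Boolean sparse data in the range of Corollary 1, enlarging a private candidate set saves at most a constant factor in additive error, until the set is almost large enough to be written down without seeing the data. This happens at size $(d/s)^{(\kappa(\alpha)+o(1))s}$. The logarithmic dependence on $d$ in sparse clustering is necessary under pure privacy and disappears under approximate privacy.

We have not determined the exact error for $\delta>0$ when $s<\log^3(1/\delta)$, the behavior inside the threshold window, or the $k$-median threshold for ratios below 2.
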